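# A Sharp Threshold for Deterministic Gradient-Only Methods with Composite Gradient Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a gradient norm a method can guarantee at the point it returns when the gradient error is at most $\alpha\|\nabla f(x)\|+\delta$. With exact function values, gradient descent reaches every target above $\varepsilon_0=\delta/(1-\alpha)$ in a number of calls independent of the dimension $n$. Without them, it reaches every target above $\varepsilon_1=\varepsilon_0\big(1+1/\sqrt{1-\alpha^2}\big)$. We prove that the second threshold is sharp for deterministic methods, even on $L$-smooth strongly convex objectives. Fix a target below $\varepsilon_1$, and let the condition number exceed a constant that depends on $\alpha$ and on the ratio of the target to $\delta$. Then a deterministic method without function values needs $e^{\Omega(n)}$ calls. A randomized one with failure probability $\beta$ needs $\min\{e^{\Omega(n)},\beta^{-\Omega(1)}\}$ calls. Both bounds persist if values are supplied with error $C\delta^2/L$ for a large enough constant $C$. For strongly convex objectives and targets above $\varepsilon_0$, $e^{\mathcal O(n)}$ gradient calls suffice.

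## 1. Introduction

A method with inexact gradients may pass through a nearly stationary point without recognizing it. A bound for its best iterate is therefore weaker than a bound for its output. Function values close this gap, because they reveal whether a step made progress. This paper determines the accuracy that is lost without them, and shows that strong convexity does not in general prevent the loss.

The problem is
$$\min_{x\in\mathbb R^n} f(x),$$
with $f$ differentiable and minimum value $f^*$. We start at $x^0=0$ and put $\Delta=f(x^0)-f^*$. Norms without a subscript are Euclidean. The function is $L$-smooth if the right inequality below holds for all $x,y$, and $\mu$-strongly convex if the left one does:
$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2 .$$

An oracle call at $x$ returns a vector with composite error:
$$\|\widetilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\delta,\qquad 0\le\alpha<1,\quad \delta>0. \tag{1}$$
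When function values are available, the call also returns a number with
$$|\widetilde f(x)-f(x)|\le\xi. \tag{2}$$
A method is *gradient-only* if it does not use (2). Methods know all parameters and may query arbitrary points. In particular, no linear-span condition is imposed. The task is to return one point $\widehat x$ with $\|\nabla f(\widehat x)\|\le\varepsilon$. Two levels govern the answer:
$$\varepsilon_0=\frac{\delta}{1-\alpha},\qquad \varepsilon_1=\frac{\delta}{1-\alpha}\left(1+\frac1{\sqrt{1-\alpha^2}}\right).$$
For $\alpha=0$ they equal $\delta$ and $2\delta$. Their ratio is unbounded as $\alpha\to1$.

Our starting point is the work of Vasin, Tyurin and Gasnikov [1], whose methods combine (1) with exact values. With known parameters, their Theorem 2.1 bounds the gradient norm at the best iterate by $\sqrt{512}\,\delta/(1-\alpha)^2$ in the limit. They observe that this iterate need not be the output, and that values can be dropped when the parameters are known. We study what can then be guaranteed for the output.

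Guarantees for the gradient norm along the trajectory appear in [2, 3], and stopping rules based on $\|\widetilde\nabla f\|$ in [4]. Accelerated bounds for the objective residual are given in [1, 5, 6]. The lower bounds we know for such oracles concern the error floor [7], the dependence on $L/\mu$ under relative error [8], or nonconvex stochastic problems [9].

The closest results in spirit concern *nonsmooth nonconvex* functions. There, deterministic methods need function values [10] and exponentially many calls [11, 12]. In our instances the objective is smooth and strongly convex, its condition number does not grow with $n$, and accurate values remove the difficulty.

**Contributions.** The main result, Theorem 3.1, is an exponential lower bound for every target below $\varepsilon_1$, valid when $L/\mu$ exceeds a constant. It covers deterministic methods, randomized methods with very small failure probability, and methods whose function values are not accurate enough. Elementary upper bounds show that both the threshold and the exponential order are sharp for deterministic methods.

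The proof uses the path construction for fixed points of Hirsch, Papadimitriou and Vavasis [13]. The path is placed on well-separated points, an idea used for the Euclidean norm by Rubinstein [14]. We also use random hidden directions [15] and smoothing by infimal convolution [16]. The new ingredient is a multiscale family of convex functions that are all compatible with one hard vector field.

**Organization.** Section 2 treats gradient descent with two stopping tests. Section 3 states the lower bounds. Appendix A contains auxiliary facts, Appendix B the short proofs, and Appendices C–E the proof of Theorem 3.1.

## 2. Gradient descent with a stopping test

The results of this section follow from the standard descent argument (compare [2–4]) and do not require convexity. We record them with exact thresholds for comparison with the lower bound.

> **Algorithm 1.** Iterate $x^{k+1}=x^k-h\widetilde\nabla f(x^k)$ and return the first $x^k$ that passes the chosen test.
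>
> *Value test.* Set $h=1/L$ and $D=(1-\alpha)\varepsilon(\varepsilon-\varepsilon_0)$. Stop if $\widetilde f(x^k)-\widetilde f(x^{k+1})\le D/(4L)$.
>
> *Gradient test.* Set $t=(1-\alpha)\varepsilon-\delta$ and $h=\frac1{2L}\Big(1-\frac{\delta^2}{(1-\alpha^2)t^2}\Big)$. Stop if $\|\widetilde\nabla f(x^k)\|\le t$.

**Theorem 2.1.** *Let $f$ be $L$-smooth and $\varepsilon>\varepsilon_0$. Assume (1), and (2) with $\xi\le D/(16L)$. Then Algorithm 1 with the value test returns $\widehat x$ with $\|\nabla f(\widehat x)\|\le\varepsilon$. The number of calls is at most*
$$2+\frac{8L\Delta}{(1-\alpha)\varepsilon(\varepsilon-\varepsilon_0)}.$$

**Theorem 2.2.** *Let $f$ be $L$-smooth and $\varepsilon>\varepsilon_1$, and assume (1). Then Algorithm 1 with the gradient test returns $\widehat x$ with $\|\nabla f(\widehat x)\|\le\varepsilon$. The number of calls is at most*
$$1+\frac{8L\Delta}{(1-\alpha)^2(\varepsilon-\varepsilon_1)^2}.$$

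In Theorem 2.1 the values serve only to select the output. So for every $\varepsilon>\varepsilon_0$, a gradient-only method can produce a short list that contains a solution. The next section shows that, for $\varepsilon<\varepsilon_1$, choosing from this list can take exponentially many further calls.

## 3. Lower bounds

**Theorem 3.1.** *For every $\alpha\in[0,1)$ and $\gamma\in(0,1/2]$ there are constants $\kappa_0,c,C>0$, depending only on $\alpha$ and $\gamma$, with the following property. Let $\delta>0$ and*
$$L/\mu\ge\kappa_0,\qquad \xi\ge C\delta^2/L,\qquad N+2\le e^{cn}.$$
*Consider any method, possibly randomized, that makes at most $N$ calls. Then there is an $L$-smooth, $\mu$-strongly convex $f:\mathbb R^n\to\mathbb R$ with $\|\nabla f(x^0)\|\le\varepsilon_1$, and there are fixed maps $\widetilde\nabla f,\widetilde f$ satisfying (1) and (2) everywhere, such that*
$$\mathbb P\big(\|\nabla f(\widehat x)\|>(1-\gamma)\varepsilon_1\big)\ge (N+2)^{-C}.$$
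*One can take $\kappa_0=\exp\big(C_\alpha\gamma^{-1}\ln^2(1/\gamma)\big)$, where $C_\alpha$ depends only on $\alpha$.*

For a deterministic method the probability is $0$ or $1$. Such a method therefore needs more than $e^{cn}-2$ calls, although it only has to improve the bound at the starting point by the factor $1-\gamma$. A randomized method with failure probability at most $\beta$ needs
$$N+2\ge\min\{e^{cn},\ \beta^{-1/C}\}.$$

Theorems 2.1 and 3.1 also identify the precision at which values become useful. For a fixed ratio $\varepsilon/\delta$ with $\varepsilon_0<\varepsilon<\varepsilon_1$, a value error equal to a small multiple of $\delta^2/L$ removes the dependence on $n$. A large multiple does not.

The next theorem covers the remaining cases. Parts (b) and (c) are standard indistinguishability arguments (compare [7]).

**Theorem 3.2.** *Consider $L$-smooth, $\mu$-strongly convex functions with $\|\nabla f(x^0)\|\le G$, where $G\ge\varepsilon_0$, under (1).*

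*(a) For $\varepsilon>\varepsilon_0$, some deterministic gradient-only method reaches the target with at most $\Big(1+\frac{4L(G+2\varepsilon)}{\mu(1-\alpha)(\varepsilon-\varepsilon_0)}\Big)^n$ calls.*

*(b) For $\varepsilon<\varepsilon_0$, no deterministic gradient-only method guarantees the target.*

*(c) For $\varepsilon<\varepsilon_0$, a deterministic method with exact values needs at least $n-1$ calls.*

Fix all parameters except $n$, with $G\ge\varepsilon_1$ and with $L/\mu$ large enough for Theorem 3.1. The deterministic complexity is then as follows.

| Target | Exact values | Gradient-only |
|---|---|---|
| $\varepsilon>\varepsilon_1$ | bounded in $n$ | bounded in $n$ |
| $\varepsilon_0<\varepsilon<\varepsilon_1$ | bounded in $n$ | $e^{\Theta(n)}$ |
| $\varepsilon<\varepsilon_0$ | at least $n-1$ | impossible |

We describe the idea of Theorem 3.1 for $\alpha=0$ and $\delta=1$. The oracle reports a nearly unit vector field $U$ whose zeros are hard to find. A unit answer $U$ is compatible with the gradients $0$ and $2U$. A nonconvex objective could be flat except for a small bump with gradient $2U$ at the output, but convexity forbids such a local change.

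However, $U$ is also compatible with $2\Pi U$ for every orthogonal projection $\Pi$, since $2\Pi-I$ is an isometry. We therefore split $U$ among many orthogonal blocks with widely separated length scales. As one moves away from the output, the convex objective switches these blocks off, starting with the finest. At any point only one block contributes a significant mismatch, and its weight is small.

**Remark 3.1.** Some lower bound on $L/\mu$ is necessary. For $\alpha=0$, inequality (3) below shows that gradient descent satisfies $\limsup_k (f(x^k)-f^*)\le\delta^2/(2\mu)$. Hence $\limsup_k\|\nabla f(x^k)\|\le\delta\sqrt{L/\mu}$, which is below $2\delta$ when $L/\mu<4$. We do not claim that our $\kappa_0$ is optimal.

**Remark 3.2.** Randomization helps if a constant failure probability is acceptable. For $\alpha=0$, (3) gives $\mathbb E\|\nabla f(x^k)\|^2\le\delta^2+2L\Delta/N$ for a uniformly random $k<N$. Theorem 3.1 shows that, below $\varepsilon_1$, the confidence cannot be raised at the usual cost $\mathcal O(\ln(1/\beta))$. We do not determine whether a dimension-free number of calls polynomial in $1/\beta$ suffices.

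## AI Use Statement

This text, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## Appendix A. Auxiliary lemmas

Write $\operatorname{dir}(y)=y/\|y\|$, with $\operatorname{dir}(0)=0$. The triangle inequality gives $\|\operatorname{dir}(y)-\operatorname{dir}(y')\|\le2\|y-y'\|/\|y\|$ for $y\ne0$. We use this without further comment.

**Lemma A.1** ([17, Lemma 2.2]). *If $v$ is uniform on the unit sphere of $\mathbb R^m$ and $y$ is fixed, then $\mathbb P(|\langle v,y\rangle|>\nu\|y\|)\le2e^{-m\nu^2/2}$ for $0<\nu<1$.*

**Lemma A.2.** *Put*
$$a=\frac1{\sqrt{1-\alpha^2}},\qquad b=\frac{1+a}{1-\alpha},\qquad \eta=\frac{\alpha}{1-\alpha^2}.$$
*Then $\varepsilon_1=b\delta$ and $\eta\le b$. For every $s\in[0,1]$,*
$$s(b-a)^2+(1-s)(a^2+\eta^2)\le\Big(1+\alpha\sqrt{sb^2+(1-s)\eta^2}\Big)^2 .$$

*Proof.* The first two claims are immediate. Equality holds at $s=1$ because $b-a=1+\alpha b$. At $s=0$ both sides equal $(1-\alpha^2)^{-2}$. The left side is affine in $s$ and the right side is concave. ∎

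## Appendix B. Proofs of Theorems 2.1, 2.2 and 3.2

Write $g=\nabla f(x^k)$ and $\widetilde g=\widetilde\nabla f(x^k)$.

*Proof of Theorem 2.1.* For $h=1/L$, smoothness gives
$$2L\big(f(x^k)-f(x^{k+1})\big)\ge2\langle g,\widetilde g\rangle-\|\widetilde g\|^2\ge\|g\|^2-(\alpha\|g\|+\delta)^2. \tag{3}$$
The last expression equals $(1-\alpha)(\|g\|-\varepsilon_0)\big((1+\alpha)\|g\|+\delta\big)$, which exceeds $D$ if $\|g\|>\varepsilon$.

If the test is passed, the true decrease is at most $3D/(8L)$, so $\|g\|\le\varepsilon$. Otherwise the true decrease is at least $D/(8L)$. This can happen at most $8L\Delta/D$ times. ∎

*Proof of Theorem 2.2.* If the test is passed, (1) gives $\|g\|\le(t+\delta)/(1-\alpha)=\varepsilon$.

The second inequality of (3) does not depend on the step size, and its right side is always at least $-a^2\delta^2$. Put $q=1-a^2\delta^2/t^2$, so that $h=q/(2L)$. If $\|\widetilde g\|>t$, then $2\langle g,\widetilde g\rangle\ge q\|\widetilde g\|^2$. Hence
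$$f(x^k)-f(x^{k+1})\ge\frac{q^2t^2}{8L}\ge\frac{(t-a\delta)^2}{8L}=\frac{(1-\alpha)^2(\varepsilon-\varepsilon_1)^2}{8L}.$$
Summing over the steps gives the bound. ∎

*Proof of Theorem 3.2.* (a) Put $r=(1-\alpha)(\varepsilon-\varepsilon_0)/(2L)$. Let $B$ be the ball of radius $(G+2\varepsilon)/\mu$ about $0$. Query a maximal $r$-separated subset of $B$. A volume comparison bounds its size as stated.

Interpolate the answers by a continuous partition of unity subordinate to the open $r$-balls about these points. The resulting field $F$ satisfies
$$\|F(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\delta+2Lr=\alpha\|\nabla f(x)\|+(1-\alpha)\varepsilon\qquad(x\in B).$$
So every zero of $F$ is a solution.

On $\partial B$ we have $\langle\nabla f(x),x\rangle\ge2\varepsilon\|x\|$, and therefore $\|F-\nabla f\|<\|\nabla f\|$. The linear homotopies from $F$ to $\nabla f$ and from $\nabla f$ to the identity thus have no zeros on $\partial B$. Hence $F$ has degree one and has a zero, which can be selected without further calls.

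(b) Let $f_\pm(x)=\frac\mu2\|x\|^2\pm\varepsilon_0x_1$, with gradients $g_\pm$. At every point, $\|g_+\|+\|g_-\|\ge\|g_+-g_-\|=2\varepsilon_0$. The two error radii in (1) therefore add up to at least $2\alpha\varepsilon_0+2\delta=2\varepsilon_0$, and one oracle serves both functions. At the output, one of the two gradients has norm at least $\varepsilon_0$.

(c) Run a method with at most $n-2$ calls on $\frac\mu2\|x\|^2$ with exact answers. Choose a unit vector $v$ orthogonal to all queries and to the output, and let $f(x)=\frac\mu2\|x\|^2+\varepsilon_0\langle v,x\rangle$. On $v^\perp$ the values are unchanged and $\|\nabla f\|\ge\varepsilon_0$. The answer $\mu x$ has error $\varepsilon_0=\alpha\varepsilon_0+\delta$ there, so it satisfies (1). ∎

## Appendix C. A map with no accessible fixed point

Fix an integer $T\ge3$ and put $\rho=1/30$. The next lemma is a form of the construction in [13].

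**Lemma C.1.** *There is a map $Z:\mathbb R^T\to\mathbb R^T$ with*
$$\|Z(p)\|_1\le1,\qquad \|Z(p)-Z(p')\|_1\le280\|p-p'\|_\infty$$
*and the following properties. If $0\le t\le T-3$ and $|p_j|\le\rho$ for all $j>t$, then:*

*(i) $Z(p)$ is supported on the first $t+3$ coordinates, and it is unchanged when the other coordinates of $p$ are set to zero;*

*(ii) $\|Z(p)-p\|_\infty\ge\rho$.*

*Proof.* Let $e_1,\dots,e_T$ be the standard basis and $e_0=0$. Let $\Gamma$ be the piecewise linear path with $\Gamma(j)=e_j$, extended by constants outside $[0,T]$. Let $d(p)$ be the $\ell_\infty$-distance from $p$ to the path. Let $S_j$ be the closed $3\rho$-neighbourhood of the segment $[e_j,e_{j+1}]$ in $\ell_\infty$. On $S_j$ define
$$\ell(p)=j+\min\{1,\max\{0,5p_{j+1}-1\}\}\in[j,j+1].$$

These definitions agree on overlaps. Nonadjacent segments are at distance at least $1/2$, so their neighbourhoods are disjoint. On $S_j\cap S_{j+1}$ we have $p_{j+2}\le0.1$, hence $p_{j+1}\ge0.7$, and both formulas give $j+1$.

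Define two continuous functions, each affine between the indicated ranges:
$$A(d)=\begin{cases}1,&d\le2\rho,\\0,&d\ge3\rho,\end{cases}\qquad B(d)=\begin{cases}2,&d\le\rho,\\-2,&d\ge2\rho.\end{cases}$$
Set
$$Z(p)=A(d(p))\,\Gamma\big(\ell(p)+B(d(p))\big)\quad\text{if }d(p)\le3\rho,$$
and $Z(p)=0$ otherwise.

The map $Z$ is continuous and $\|Z\|_1\le1$. On each $S_j$ its Lipschitz constant is at most $30+2(5+120)=280$. The finitely many sets $S_j$ are convex and $Z$ vanishes outside them, so the same constant holds globally.

(i) A point of $S_j$ with $j\ge1$ has $\max\{p_j,p_{j+1}\}\ge0.4$. Thus $p$ and its truncation can belong only to sets $S_j$ with $j\le t$. This gives the claim on the support.

The segments with $j\le t$ vanish beyond coordinate $t+1$. Hence truncation does not change $\max\{\rho,\|p-\Gamma(s)\|_\infty\}$ for $s\le t+1$. It therefore changes none of $A$, $B$ and $\ell$.

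(ii) There are three cases.

- Suppose $d(p)\le\rho$, with nearest segment $[e_j,e_{j+1}]$. Then $Z(p)=\Gamma(\ell(p)+2)$ has an entry of at least $1/2$ at an index $i\ge j+2$, whereas $|p_i|\le\rho$.
- Suppose $2\rho<d(p)<3\rho$ and $\ell(p)>2$. Then $p\in S_j$ with $j\ge2$. The vector $Z(p)$ vanishes beyond coordinate $j-1$, whereas $\max\{p_j,p_{j+1}\}\ge0.4$.
- In all other cases $Z(p)$ lies on the path and $d(p)\ge\rho$. ∎

## Appendix D. Convex functions compatible with one field

From now on $\theta>0$ is sufficiently small. In this appendix the constants in $\mathcal O(\cdot)$ are absolute. Put
$$J=\lceil8\theta^{-1}\ln(1/\theta)\rceil,\qquad \tau=\theta/J^2,\qquad \nu=\tau^8/2,\qquad r_i=\tau^{-7i},\qquad R_i=\tau^{-2}r_i .$$
Let $V$ be an $m\times T$ matrix with unit columns $v_1,\dots,v_T$. We assume that it is *incoherent*: $|\langle v_j,v_{j'}\rangle|\le\nu$ for $j\ne j'$.

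A point $x=(x_1,\dots,x_J)\in(\mathbb R^m)^J$ has *depth at most $t$* if
$$|\langle v_j,x_i\rangle|\le\nu\|x_i\|\qquad\text{for all }i\text{ and all }j>t.$$
It is *regular* if its depth is at most $T-3$.

### D.1. The reported field

Call block $i$ *inner* if $\|x_i\|\le r_i/\tau$, and *outer* otherwise. Define
$$k_i(x)=\begin{cases}\operatorname{dir}\big(x_i-r_iVZ(V^\top x_i/r_i)\big),&i\text{ inner},\\ \operatorname{dir}(x_i),&i\text{ outer}.\end{cases}$$

Suppose $x$ is regular and $i$ is inner. Since $\nu/\tau\le\rho$, Lemma C.1 applies to $p=V^\top x_i/r_i$. Together with incoherence, it gives
$$\|x_i-r_iVZ(p)\|\ge r_i\|p-V^\top VZ(p)\|_\infty\ge r_i(\rho-\nu)\ge r_i/40. \tag{4}$$
So at a regular point every $k_i$ is a unit vector.

Next set $P_0=0$ and, for $i=1,\dots,J$,
$$A_i=\big(P_{i-1}+R_i,\ \|x_i\|+\sqrt\theta R_i\big)\in\mathbb R^2,\qquad P_i=\|A_i\|,\qquad (c_i,s_i)=\operatorname{dir}(A_i).$$
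The function $P=P_J$ is convex and $1$-Lipschitz. It does not depend on $V$, and $P(0)\le4R_J$. Define the weights and the field by
$$\omega_i=s_i\prod_{j>i}c_j,\qquad U(x)=(\omega_1k_1,\dots,\omega_Jk_J).$$
Call an index $l$ *large* if $P_l>R_l/\tau$.

**Lemma D.1.** *At every point $x$:*

*(i) $1-\theta\le\sum_i\omega_i^2\le1$.*

*(ii) If block $j$ is inner, then $\omega_j\le2\sqrt\theta$. If in addition some $l\ge j$ is large, then $\omega_j\le2\tau$.*

*Proof.* The index $0$ is not large. If $l-1$ is not large, then $P_{l-1}\le R_l$. If moreover $l$ is large, then $c_l\le2\tau$.

(i) We have $\sum_i\omega_i^2=1-\prod_ic_i^2$. If some index is large, the first such index bounds the product by $4\tau^2\le\theta$. Otherwise $s_i/c_i\ge\sqrt\theta/2$ for all $i$, and the product is at most $(1+\theta/4)^{-J}\le\theta$.

(ii) For an inner block, $\|x_j\|\le\tau R_j$. Hence $\omega_j\le s_j\le2\sqrt\theta R_j/P_j\le2\sqrt\theta$. If $j$ is large, the same estimate gives $\omega_j\le2\tau$. If $j$ is not large, let $l$ be the first large index after $j$. Then $\omega_j\le c_l\le2\tau$. ∎

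### D.2. The convex functions

Let $\mathcal N$ be the set of vectors in $\tau\mathbb Z^T$ with $\ell_\infty$-norm at most $\tau^{-3}$ and at most $2\tau^{-8}$ nonzero entries. Then
$$|\mathcal N|\le(3T\tau^{-4})^{2\tau^{-8}}. \tag{5}$$

**Lemma D.2.** *If $\|y\|\le\tau^{-3}$, then $V^\top y$ is within $\ell_\infty$-distance $\tau$ of $\mathcal N$.*

*Proof.* Round each entry of $V^\top y$ toward zero to a multiple of $\tau$. Suppose $K\ge1$ entries remain nonzero. Pairing $y$ with the suitably signed sum of the corresponding columns gives $K\tau\le\tau^{-3}\sqrt{K+K^2\nu}$. Thus $\tau^8\le1/K+\nu$, and $K\le2\tau^{-8}$. ∎

A *scenario* is a tuple $\pi\in(\mathcal N\cup\{\infty\})^J$. It determines centres $z_i$ and convex cutoffs $q_i$:
$$\begin{aligned}
&z_i=r_iVZ(\pi_i),&&q_i(x_i)=\tau^2\big(\|V^\top x_i-r_i\pi_i\|_\infty-3\tau r_i\big)&&\text{if }\pi_i\in\mathcal N,\\
&z_i=0,&&q_i(x_i)=r_i&&\text{if }\pi_i=\infty.
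\end{aligned}$$
Set $h_0=0$ and
$$A_i'=\big(\max\{h_{i-1},q_i(x_i)\}+R_i,\ \|x_i-z_i\|+\sqrt\theta R_i\big),\qquad h_i=\|A_i'\|.$$
Both entries of $A_i'$ are positive convex functions, so each $h_i$ is convex. Finally, with $M=R_J/\tau$, put
$$h^\pi=\max\{h_J,\ (1+\theta)P-M\}.$$

**Lemma D.3.** *Each $h^\pi$ is convex, nonnegative and $(1+\theta)$-Lipschitz, and*
$$(1+\theta)P-M\le h^\pi\le(1+\theta)P. \tag{6}$$
*Let $x$ be regular.*

*(i) For every scenario $\pi$, every $x'$ with $\|x'-x\|\le1$, and every $w\in\partial h^\pi(x')$,*
$$\langle w,w-U(x)\rangle\le\mathcal O(\theta).$$

*(ii) There is a scenario $\pi(x)$ for which all such $w$ satisfy $\|w-U(x)\|=\mathcal O(\theta)$.*

*Proof.* We evaluate $A_i,P_i,\omega_i,k_i$ at $x$, and $A_i',h_i,q_i$ at $x'$. Steps 1 and 2 do not use regularity.

**Step 1: the weights almost agree.** In both cases of the definition,
$$\max\{q_i,0\}\le\tau^2(\|x_i\|+1)+\tau R_i\le3\tau P_i.$$
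Also $\|z_i\|+1\le r_i+1\le2\tau P_i$. Hence $\|A_i'-A_i\|\le|h_{i-1}-P_{i-1}|+5\tau P_i$. Since $P_i$ increases with $i$, induction gives
$$|h_i-P_i|\le\|A_i'-A_i\|\le5i\tau P_i\le\theta P_i. \tag{7}$$
Taking $x'=x$ proves (6).

Let $(c_i',s_i')=\operatorname{dir}(A_i')$ and $\omega_i'=s_i'\prod_{j>i}c_j'$. By (7), $(c_i',s_i')$ is within $10J\tau$ of $(c_i,s_i)$. The weight vector is built by $J$ operations $\omega\mapsto(c_i\omega,s_i)$ on vectors of norm at most one. The errors therefore add, and
$$\|\omega'-\omega\|\le10J^2\tau=10\theta.$$

**Step 2: subgradients of $h_J$.** Let $w\in\partial h_J(x')$. By the chain rule and the rule for a maximum, its $i$-th block is
$$w_i=\Big(\prod_{j>i}c_j'\lambda_j\Big)\big(s_i'n_i+c_i'(1-\lambda_i)\zeta_i\big).$$
Here $n_i\in\partial\|\cdot-z_i\|(x_i')$ and $\zeta_i\in\partial q_i(x_i')$, so $\|n_i\|\le1$ and $\|\zeta_i\|\le\tau^2$. The multiplier $\lambda_i\in[0,1]$ equals $0$ if $h_{i-1}<q_i$, and equals $1$ if $h_{i-1}>q_i$.

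It follows that $\|w\|\le1+\sqrt J\tau^2\le1+\theta$, which proves the Lipschitz bound. With $\Lambda_i=\prod_{j>i}\lambda_j$, we also obtain
$$\|w-w^\circ\|\le11\theta,\qquad\text{where } w_i^\circ=\Lambda_i\omega_in_i. \tag{8}$$

**Step 3: matched blocks.** Call block $i$ *matched* if it is outer, or if $\pi_i\in\mathcal N$ and $\|V^\top x_i/r_i-\pi_i\|_\infty\le5\tau$. We claim that
$$\|n_i-k_i\|=\mathcal O(\tau)\qquad\text{for every matched block.} \tag{9}$$
If the block is outer, then $x_i'-z_i$ is within $r_i+1$ of $x_i$, and $\|x_i\|>r_i/\tau$. If it is inner, Lemma C.1 places $x_i'-z_i$ within $1400\tau r_i+1$ of the vector in (4), whose norm is at least $r_i/40$. Both cases give (9).

An unmatched block is inner, and its cutoff satisfies
$$q_i\ge\tau^3r_i=R_{i-1}/\tau^2. \tag{10}$$
Indeed, either $q_i=r_i$, or $q_i\ge\tau^2(5\tau r_i-1-3\tau r_i)$.

**Step 4: part (i) for $h_J$.** By (8), it suffices to bound
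$$\langle w^\circ,w^\circ-U\rangle=\sum_i\omega_i^2\Lambda_i\langle n_i,\Lambda_in_i-k_i\rangle .$$
Since $\Lambda_i\le1$, estimate (9) bounds the total contribution of matched blocks from above by $\mathcal O(\tau)$. An unmatched block $j$ contributes at most $2\Lambda_j\omega_j^2$.

Let $i$ be the greatest unmatched index, if there is one. By Lemma D.1 it contributes at most $8\theta$. For the unmatched indices $j<i$ there are two possibilities.

- If $\lambda_i=0$, then $\Lambda_j=0$ for all of them.
- If $\lambda_i>0$, then $h_{i-1}\ge q_i$. By (7) and (10), the index $i-1$ is large. Lemma D.1 then gives $\omega_j\le2\tau$ for all of them.

The sum is therefore at most $\mathcal O(\tau)+8\theta+8J\tau^2=\mathcal O(\theta)$.

**Step 5: part (ii) for $h_J$.** If $\|x_i\|\le R_i/\tau$, use Lemma D.2 to choose $\pi_i\in\mathcal N$ within $\tau$ of $V^\top x_i/r_i$. Then $q_i<0$, so $\lambda_i=1$. For the other blocks, which are outer, choose $\pi_i=\infty$. All blocks are now matched.

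If every $\lambda_i$ equals $1$, then (8) and (9) prove the claim. Otherwise let $i$ be the greatest index with $\lambda_i<1$. Then $\|x_i\|>R_i/\tau$ and $h_{i-1}\le r_i$. By (7), $P_{i-1}\le R_i$, and so $c_i\le2\tau$.

Consequently $\sum_{j<i}\omega_j^2\le4\tau^2$, while $\Lambda_j=1$ for $j\ge i$. Again (8) and (9) prove the claim.

**Step 6: the last maximum.** Suppose that the piece $(1+\theta)P-M$ is active at $x'$. Applying (7) with both points equal to $x'$ gives $2\theta P(x')\ge M$. Hence the index $J$ is large at $x$, and every inner block has $\omega_i\le2\tau$.

The function $P$ has the form of $h_J$ with $z_i=0$ and $q_i\equiv-1$. So (8) holds for its subgradients with all $\Lambda_i=1$, and (9) holds for the outer blocks. Every subgradient of the active piece is thus within $\mathcal O(\theta)$ of $U(x)$, and it satisfies both (i) and (ii).

Each of these two inequalities defines a convex set of vectors $w$. They therefore extend to all of $\partial h^\pi(x')$. ∎

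## Appendix E. Proof of Theorem 3.1

Here the constants in $\mathcal O(\cdot)$, and the required smallness of $\theta$, depend only on $\alpha$. Take $a,b,\eta$ from Lemma A.2 and put $\chi=\eta/b\in[0,1]$. If $\alpha>0$, assume $\theta\le\chi/2$.

Let $T=3N+3$ and $m=\lfloor n/(J+1)\rfloor$. Write points of $\mathbb R^n$ as $X=(x,u)$, where $x\in(\mathbb R^m)^J$ and $u$ holds the remaining coordinates, at least $m$ in number.

### E.1. The objective and the oracle

An instance is specified by an incoherent matrix $V$, a vector $u^*$ with $\|u^*\|=\theta^3$, and a scenario $\pi$. Let $H$ be the Huber function
$$H(y)=\begin{cases}\|y\|^2/(2\theta^4),&\|y\|\le\theta^4,\\ \|y\|-\theta^4/2,&\|y\|\ge\theta^4.\end{cases}$$
With $\mu_0=\theta/R_J$, define
$$\phi(x,u)=\min_{x'}\Big\{(1-2\theta)h^\pi(x')+H\big(x-x',\ \chi(u-u^*)\big)\Big\},$$
$$f(x,u)=b\,\phi(x,u)+\frac{\mu_0}2\|x\|^2+\frac1{2\theta^2}\|u\|^2 .$$

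The minimum is attained, and $\phi$ is convex. Freezing a minimizer $x'$ gives a $\theta^{-4}$-smooth majorant of $\phi$ that touches it at $(x,u)$. Hence $\phi$ is differentiable and $\theta^{-4}$-smooth, with
$$\nabla\phi=(w,\chi\bar w),\qquad (w,\bar w)=\nabla H\big(x-x',\chi(u-u^*)\big),\qquad w\in(1-2\theta)\,\partial h^\pi(x'). \tag{11}$$
In particular, $\|w\|\le1-\theta$ and $\|\nabla\phi\|\le1$. Thus $f$ is $\mu_0$-strongly convex and $L_0$-smooth, where $L_0=(b+1)\theta^{-4}$. Also $\|\nabla f(0)\|\le b$.

Define $\widetilde f$ by the same formulas, with $h^\pi$ replaced by $(1+\theta)P$ and $u^*$ by $0$. It depends on none of $V,u^*,\pi$. By (6),
$$|\widetilde f-f|\le b(M+1). \tag{12}$$

Call $X$ *safe* if $x$ is regular and $\|u-u^*\|\ge\theta^3/2$. Set
$$\widetilde\nabla f(X)=\big(aU(x)+\mu_0x,\ \theta^{-2}u\big)\qquad\text{at safe points}, \tag{13}$$
and $\widetilde\nabla f=\nabla f$ elsewhere. Formula (13) involves neither $u^*$ nor $\pi$.

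**Lemma E.1.** *There is $C_1=C_1(\alpha)$ such that the oracle satisfies (1) with $\delta_0=1+C_1\theta$ in place of $\delta$. If $X$ is safe and $\pi=\pi(x)$, then $\|\nabla f(X)\|\ge(1-C_1\theta)b$.*

*Proof.* Only safe points need to be considered. Put $t=\chi\|u-u^*\|$.

*Case $t>\theta$.* Then $\alpha>0$ and $\|u\|\ge\theta/2$, so $\|\nabla f(X)\|\ge1/(2\theta)-b$. The error of (13) is at most $a+b$. Both claims hold for small $\theta$.

*Case $t\le\theta$.* We first show that $\|x-x'\|\le1$. This is clear if the argument of $H$ in (11) has norm at most $\theta^4$. Otherwise
$$\|x-x'\|=\|w\|\sqrt{\|x-x'\|^2+t^2}\le(1-\theta)\big(\|x-x'\|+t\big),$$
which gives $\|x-x'\|\le t/\theta\le1$. So Lemma D.3 applies. With $s=\|w\|^2$, it yields
$$\langle w,U(x)\rangle\ge s-\mathcal O(\theta).$$

If $\alpha>0$, safety gives $t\ge\theta^4$, so $(w,\bar w)$ is a unit vector. Hence $\|b\chi\bar w\|^2=\eta^2(1-s)$. This identity also holds for $\alpha=0$, when both sides vanish. Put
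$$Q=\|b\nabla\phi\|=\sqrt{sb^2+(1-s)\eta^2}.$$
Using $\|U\|\le1$ and Lemma A.2, we obtain
$$\begin{aligned}\|\widetilde\nabla f-\nabla f\|^2&=\|bw-aU\|^2+\eta^2(1-s)\\&\le s(b-a)^2+(1-s)(a^2+\eta^2)+\mathcal O(\theta)\\&\le(1+\alpha Q)^2+\mathcal O(\theta).\end{aligned} \tag{14}$$

It remains to compare $Q$ with $\|\nabla f\|$. We have $\phi(x,u)\ge H(0,\chi(u-u^*))$ and $\phi(0,u)\le h^\pi(0)+H(0,\chi(u-u^*))$. Convexity and (6) then give
$$\langle\nabla_x\phi,x\rangle\ge\phi(x,u)-\phi(0,u)\ge-h^\pi(0)\ge-8R_J .$$
Since $\nabla_u\phi$ is a nonnegative multiple of $u-u^*$, we also have $\langle\nabla_u\phi,u\rangle\ge-\theta^3$. Expanding the square gives
$$\|\nabla f\|^2\ge Q^2-16b\mu_0R_J-2b\theta=Q^2-18b\theta. \tag{15}$$

If $\alpha>0$, then $Q\ge\eta>0$, so (15) implies $Q\le\|\nabla f\|+\mathcal O(\theta)$. Hence, for every $\alpha$, (14) bounds the error by $\alpha\|\nabla f\|+1+\mathcal O(\theta)$.

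Finally, let $\pi=\pi(x)$. Lemmas D.1(i) and D.3(ii) give $s\ge1-\mathcal O(\theta)$. The second claim now follows from (15). ∎

### E.2. The queries remain safe

Fix the random seed of the method. Draw $v_1,\dots,v_T$ and $u^*/\theta^3$ independently and uniformly from the respective unit spheres. We may assume that the method makes exactly $N$ queries $X^0,\dots,X^{N-1}$. Denote its output by $X^N$, and write $X^k=(x^k,u^k)$.

Consider a simulated run. In it, the call at $X^k$ is answered by $\widetilde f$ and by formula (13), computed with the columns $v_j$, $j>3k+3$, replaced by zero. In this run $X^k$ depends only on $v_1,\dots,v_{3k}$. Let $\mathcal E$ be the event that:

- $V$ is incoherent;
- $x^k$ has depth at most $3k$ for every $k\le N$;
- $\|u^k-u^*\|\ge\theta^3/2$ for every $k\le N$.

A violation of the last condition forces an angle of less than $30^\circ$ between $u^k$ and $u^*$. So Lemma A.1 applies to all three conditions. A union bound over at most $T^2+(N+1)(JT+1)$ events gives
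$$\mathbb P(\mathcal E^c)\le26J(N+2)^2e^{-m\nu^2/2}.$$
The hypothesis $N+2\le e^{cn}$ implies $n\ge(\ln2)/c$. Hence, for sufficiently small $c=c(\theta)$, we have $m\ge n/(4J)$ and $\mathbb P(\mathcal E)\ge1/2$.

On $\mathcal E$, all the points $X^0,\dots,X^N$ are safe. By Lemma C.1(i), the simulated answers equal the true answers (13). By induction on $k$, the simulated run is therefore the true run **for every scenario $\pi$**.

Now draw $\pi$ uniformly and independently. By (5), there are at most $\frac12(N+2)^C$ scenarios, for some $C=C(\theta)$. So with probability at least $(N+2)^{-C}$, the event $\mathcal E$ occurs and $\pi=\pi(x^N)$. In that case Lemma E.1 gives
$$\|\nabla f(X^N)\|\ge(1-C_1\theta)b. \tag{16}$$

This holds for every seed. Averaging over the seed yields one fixed instance $(V,u^*,\pi)$, with $V$ incoherent, on which (16) has probability at least $(N+2)^{-C}$.

### E.3. Scaling

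Put $\sigma=\delta/\delta_0\le1$ and replace $f$ by
$$F(X)=\frac{\sigma^2L_0}{L}\,f\Big(\frac{L}{\sigma L_0}X\Big).$$
Scale both oracles in the same way. Any method for the scaled problem defines a method for the original one with the same number of calls.

Gradients are multiplied by $\sigma$. Hence (1) holds with parameters $\alpha$ and $\delta$, and $\|\nabla F(0)\|\le\sigma b\le\varepsilon_1$. The function $F$ is $L$-smooth, and it is $\mu$-strongly convex whenever $L/\mu\ge L_0/\mu_0$. By (12), the value error is at most $b(M+1)L_0\delta^2/L$. This is at most $\xi$ after enlarging $C$.

The bound (16) becomes
$$\|\nabla F(\widehat x)\|\ge\frac{1-C_1\theta}{1+C_1\theta}\,\varepsilon_1 .$$
Choose $\theta=c_\alpha\gamma$ with $c_\alpha>0$ small enough. The right side then exceeds $(1-\gamma)\varepsilon_1$. Finally,
$$\ln(L_0/\mu_0)=\mathcal O\big(J\ln(1/\tau)\big)=\mathcal O\big(\gamma^{-1}\ln^2(1/\gamma)\big),$$
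which gives the stated $\kappa_0$. ∎
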